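# Minimax-Optimal Performative Prediction in the Presence of Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction the data respond to the deployed model, and in open environments some of them are also corrupted. Shan, Zhao and Zhou (2023) gave the first algorithm for this setting. Their error bound does not vanish with the corruption level $\epsilon$, and it requires a smooth loss, $\epsilon=O(1/\log d)$, and at least order $d^2$ samples per round. We determine the optimal error. For every $\epsilon$ bounded away from $1/2$ and every feedback strength $\rho<1$, our algorithm uses $T$ deployments and $N$ samples to come within

$$O\Big(e^{-c(1-\rho)T}R+\frac{\sigma}{\alpha(1-\rho)}\Big(\epsilon^{3/4}+\sqrt{\frac{\log(1/\delta)}{N}}\Big)\Big)$$

of the stable point with probability $1-\delta$, after a dimension-free burn-in. Here $R$ is the initial distance, $\alpha$ is the strong convexity, and $\sigma^4$ bounds the fourth moment of the gradient noise. No smoothness constant is needed, and the corruptions may react to the learner. We prove lower bounds for all three terms, which match when $\rho\ge1/2$. We also show that if the noise is controlled only at the stable point, the breakdown point drops from $1/2$ to exactly $(1-\rho)/(2-\rho)$.

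## 1 INTRODUCTION

A deployed model often changes the population it describes. Consider a lender who publishes a scoring rule. Applicants adjust their profiles to the rule, so the next training set depends on the current model. Some records are also mistyped or forged, and forgers can study each new rule as closely as honest applicants do. The lender must follow the first kind of change and ignore the second. Since every release is costly, this should take few releases.

Performative prediction [Perdomo et al., 2020] describes the first kind of change by a map $\mathcal D(x)$ from models to distributions. Shan et al. [2023] added an $\epsilon$ fraction of corrupted data. Their main theorem shows that a robust gradient method, RPGD, approaches a neighborhood of the performatively stable point.

However, that theorem leaves the cost of corruption undetermined. Its neighborhood has the same size for $\epsilon=0$ as for the largest admissible $\epsilon$. Its number of deployments grows with the smoothness $L$ of the loss, although retraining on the clean distribution converges at a rate free of $L$.

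In this paper we show that the optimal error, number of deployments and number of samples are attainable together. The table compares the guarantees for a target distance $r$. It omits constants and writes $\widehat\alpha=\alpha(1-\rho)$.

| | Shan et al. [2023, Theorem 3] | Theorem 4 below |
|---|---|---|
| Corruption level | $\epsilon\lesssim1/\log d$ | any $\epsilon\le\epsilon_0<1/2$ |
| Limiting distance | $\sigma/\widehat\alpha$ | $\sigma\epsilon^{3/4}/\widehat\alpha$ |
| Deployments per halving of the error | $L/\widehat\alpha+\rho^2/(1-\rho)^2$ | $1/(1-\rho)$ |
| Smallest batch size | at least $d^2\log(T/\delta)$ | $\log(T/\delta)$ |
| Samples when $\sigma\epsilon^{3/4}\lesssim\widehat\alpha r\ll\sigma$ | no guarantee | $\sigma^2\log(1/\delta)/(\widehat\alpha r)^2$, plus burn-in |

Two technical steps give this result. First, we deploy an extrapolated model, and prove a recursive formula showing that each retraining then needs only constant relative accuracy. Second, we retrain on Lipschitz envelopes of the losses, averaged over a range of Lipschitz constants. The averaging lets us charge the distribution shift with coefficient exactly one, which is essential when $\rho$ is close to one.

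Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and its guarantee. Section 5 treats optimality and the role of the assumptions, and Section 6 concludes. All proofs are in the appendices.

## 2 RELATED WORK

**Performative prediction.** Without corruption, retraining on the exact distribution converges at rate $\rho^T$ [Perdomo et al., 2020]. Stochastic methods reach squared error $O(1/N)$, and stagewise variants save deployments [Mendler-Dünner et al., 2020, Drusvyatskiy and Xiao, 2023]. Cutler et al. [2024] establish asymptotic optimality. Khorsandi et al. [2025] prove deployment lower bounds for a class of retraining rules, and Park and Ryu [2022] and Shehu [2026] give lower bounds for the related fixed-point problem. Farina and Perdomo [2026] use a number of deployments nearly linear in $d$ and independent of $\rho$, for clean data with bounded gradients. They ask whether samples and deployments must be traded against each other.

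**Learning in the presence of corruptions.** The closest work is Shan et al. [2023], which builds on Prasad et al. [2020]. Contamination has since been studied in performative federated learning [Zheng et al., 2024] and performative reinforcement learning [Pollatos et al., 2025]. For a fixed distribution, Gao et al. [2024] obtain near-optimal excess risk. Merad and Gaïffas [2024] obtain the exponent $\epsilon^{1-1/q}$ under $q$ moments for smooth objectives, with a tolerance that shrinks with the condition number.

Inserting a better mean estimator [Lugosi and Mendelson, 2021, Diakonikolas et al., 2020] into RPGD would reduce its radius and batch size. It would not remove the step-size restriction, so the number of deployments would still depend on $L$. Such estimators can exploit a spectral bound on the noise covariance. Like Shan et al., we measure noise by its Euclidean norm.

**Borrowed techniques.** The proximal point method is classical [Rockafellar, 1976], and Drusvyatskiy and Xiao [2023] applied it to retraining. The reflected point $2x_t-x_{t-1}$ comes from Malitsky [2015]. Lipschitz envelopes generalize the loss of Huber [1964] and appear in heavy-tailed private optimization [Lowy, 2026]. Smooth truncation is familiar from Catoni [2012]. One step of our analysis adapts the geometric-median argument of Minsker [2015], and our deployment lower bound uses a randomized chain in the manner of Woodworth and Srebro [2016].

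## 3 PROBLEM FORMULATION

**Environment model.** Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with projection $\Pi$ and normal cone $\mathcal N(x)$. In round $t\in[T]$ the learner deploys $y_t\in\mathcal X$, and $n_t$ independent points of the metric space $\mathcal Z$ are drawn from $\mathcal D(y_t)$. Each point is *marked* independently with probability $\epsilon$. An adversary who sees the past and the current batch may overwrite the marked points with any elements of $\mathcal Z$. The learner receives the resulting points $z_{t,1},\dots,z_{t,n_t}$ without the marks.

We call the corruption *static* if marked points are replaced by draws from one fixed distribution $\mathcal Q$. This special case is the model of Shan et al. [2023].

**Algorithmic measure.** The loss $\ell(z;x)$ is differentiable in $x$. As usual, expectations are finite and commute with the gradient. Put

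$$f_y(x)=\mathbb E_{z\sim\mathcal D(y)}\ell(z;x),\qquad F(x)=\mathbb E_{z\sim\mathcal D(x)}\nabla\ell(z;x).$$

A point $\bar x$ is *performatively stable* if it minimizes $f_{\bar x}$ over $\mathcal X$, that is, if $0\in F(\bar x)+\mathcal N(\bar x)$. The error of an output is its Euclidean distance to $\bar x$.

**Assumption 1** (Lipschitz in the data). For each $x$, the map $z\mapsto\nabla\ell(z;x)$ is $\beta$-Lipschitz.

**Assumption 2** (Strong convexity). For each $z$, the function $\ell(z;\cdot)$ is $\alpha$-strongly convex.

**Assumption 3** (Lipschitz distribution). $W_1(\mathcal D(x),\mathcal D(y))\le\gamma\|x-y\|$ for all $x,y\in\mathcal X$, and $\rho=\beta\gamma/\alpha<1$.

**Assumption 4** (Fourth moment). For some $\sigma>0$ and all $x\in\mathcal X$, $\mathbb E_{z\sim\mathcal D(x)}\|\nabla\ell(z;x)-F(x)\|^4\le\sigma^4$.

**Remark 1.** These conditions are weaker than those of Shan et al. They also assume $L$-smoothness in $x$. In place of Assumption 4 they require the noise $\xi$ to satisfy $\mathbb E\|\xi\|^2\le\sigma_2^2$ and to have kurtosis at most $C_4$ in every direction. Minkowski's inequality then gives $(\mathbb E\|\xi\|^4)^{1/2}\le\sum_j(\mathbb E\xi_j^4)^{1/2}\le\sqrt{C_4}\,\sigma_2^2$. So Assumption 4 holds with $\sigma=C_4^{1/4}\sigma_2$.

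We fix $\epsilon_0<1/2$ and assume $\epsilon\le\epsilon_0$. The positive constants $c,C$ depend only on $\epsilon_0$ and may change from line to line.

## 4 ALGORITHM AND CONVERGENCE GUARANTEES

We first identify the accuracy that one retraining must have, then construct a retraining rule with that accuracy. Assumptions 1–4 hold throughout this section.

### 4.1 Challenge and Extrapolated Recursive Formula

To avoid a dependence on $L$, we use each batch at models other than the one that generated it. There the gradient distribution is only known to be close in $W_1$ to one with bounded moments. A small $W_1$ perturbation can move a little mass very far, and this mass looks like corruption. Robust retraining therefore makes an error proportional to the distance from the deployed model. When $\rho$ is near one, this error can exceed the progress of the round.

For $\lambda>0$ put $\mu=\alpha+\lambda$ and $\theta=\widehat\alpha/\lambda$. Let $J(a)$ be the stable point for the regularized loss $\ell(z;x)+\frac\lambda2\|x-a\|^2$, so that

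$$0\in F(J(a))+\lambda(J(a)-a)+\mathcal N(J(a)).\tag{1}$$

We aim to follow the iteration $x_{t+1}=J(x_t)$, and we deploy a guess of $J(x_t)$.

**Lemma 1** (Extrapolated recursive formula). *Let $\theta\le1/8$, $x_0=x_1\in\mathcal X$ and $y_t=\Pi(2x_t-x_{t-1})$. Suppose that for all $t\le T$,*

$$\|x_{t+1}-J(x_t)\|\le\tfrac17\|y_t-J(x_t)\|+s.$$

*Then for all $t\le T+1$,*

$$\|x_t-\bar x\|^2\le\theta^{-1}(1+\theta)^{1-t}\|x_1-\bar x\|^2+10s^2/\theta^2.$$

The required relative accuracy is $1/7$, however close $\rho$ is to one. Hence one deployment per proximal step suffices.

### 4.2 Robust Retraining

For a proper, closed, strongly convex function $\phi$ and a scale $\tau>0$, define

$$\phi^k(w)=\min_{w'}\big\{\phi(w')+k\|w-w'\|\big\},\qquad \bar\phi(w)=\frac1\tau\int_\tau^{2\tau}\phi^k(w)\,dk.$$

The function $\bar\phi$ is convex, coercive and $2\tau$-Lipschitz on $\mathbb R^d$. The Lipschitz bound limits the influence of a corrupted point.

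To describe the influence of a clean point we use the *left slope* of a finite convex function $\psi$ in a unit direction $u$:

$$\partial_u\psi(w)=\lim_{s\downarrow0}\frac{\psi(w)-\psi(w-su)}{s}=\min_{q\in\partial\psi(w)}\langle q,u\rangle.$$

**Lemma 2** (Slope inequality). *Let $\phi$ be $\mu$-strongly convex and let $h+p\in\partial\phi(x)$. For every unit vector $u$ and every $r>0$,*

$$\partial_u\bar\phi(x+ru)\ \ge\ \mu r+\langle h,u\rangle-\|p\|-\frac{4\|h\|^4}{\tau^3}-\frac{36\mu^2r^2}{\tau}.$$

We will put the sampling noise in $h$ and the distribution shift in $p$. The noise enters linearly up to a fourth-order remainder, so it averages out. The shift costs exactly $\|p\|$.

In round $t$ we minimize

$$\Phi_t=\frac1{n_t}\sum_{i=1}^{n_t}\bar\phi_{t,i},\qquad \phi_{t,i}(w)=\begin{cases}\ell(z_{t,i};w)+\frac\lambda2\|w-x_t\|^2,&w\in\mathcal X,\\+\infty,&w\notin\mathcal X.\end{cases}\tag{2}$$

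Given a sample budget $N$ and a confidence level $\delta\in(0,1/2]$, set

$$\Lambda=\log\frac{20T}\delta,\quad n=\frac N{4T},\quad \nu=\epsilon+\frac\Lambda n,\quad \tau=\sigma\nu^{-1/4},\quad \mathcal E=\sigma\Big(\epsilon^{3/4}+\sqrt{\frac\Lambda n}\Big).\tag{3}$$

**Lemma 3.** *There is a constant $C_\star$, depending only on $\epsilon_0$, with the following property. Let $\lambda>0$ and $n_t\ge n\ge C_\star\Lambda$. Conditionally on the past, with probability at least $1-5e^{-\Lambda}$, every minimizer $w$ of $\Phi_t$ satisfies*

$$\mu\|w-J(x_t)\|\le C_\star\big(\beta\gamma\|y_t-J(x_t)\|+\mathcal E\big).$$

### 4.3 Overall Algorithm

> **Algorithm 1: Extrapolated robust retraining**
>
> **Input:** $x_1\in\mathcal X$, budgets $T$ and $N$, and parameters $\alpha,\rho,\sigma,\epsilon,\delta$.
>
> Set $x_0=x_1$, $\lambda=\max\{8,7C_\star\}\alpha$ and $g=1-\theta/10$. Take $n$ and $\tau$ from (3).
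>
> **For** $t=1,\dots,T$:
> 1. Deploy $y_t=\Pi(2x_t-x_{t-1})$.
> 2. Collect $n_t=\lceil n+\frac{N\theta}{20}g^{T-t}\rceil$ points.
> 3. Let $x_{t+1}$ be the minimizer of $\Phi_t$ of least norm.
>
> **Return** $\widehat x=\Pi(x_{T+1})$.

For $N\ge4T$ the algorithm uses at most $N/4+N/2+T\le N$ samples. It needs no bound on $\|x_1-\bar x\|$.

**Theorem 4.** *Suppose Assumptions 1–4 hold and $\epsilon\le\epsilon_0<1/2$. Let $T\ge40\theta^{-1}\log(1/\theta)$, a threshold of order $\frac1{1-\rho}\log\frac2{1-\rho}$.*

*(i) If $N\ge CT\Lambda$, then with probability at least $1-\delta$,*

$$\|\widehat x-\bar x\|\le e^{-c(1-\rho)T}\|x_1-\bar x\|+\frac{C\sigma}{\widehat\alpha}\Big(\epsilon^{3/4}+\sqrt{\frac{T\Lambda}N}\Big).$$

*(ii) If $N\ge CT^5\Lambda$, then with probability at least $1-\delta$,*

$$\|\widehat x-\bar x\|\le Ce^{-c(1-\rho)T}\|x_1-\bar x\|+\frac{C\sigma}{\widehat\alpha}\Big(\epsilon^{3/4}+\sqrt{\frac{\log(1/\delta)}N}\Big).$$

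Part (i) combines Lemmas 1 and 3. Part (ii) uses part (i) to localize the iterates, and then applies Lemma 2 at $\bar x$ to show that the sampling errors of different rounds cancel.

## 5 DISCUSSIONS

**Convergence rate.** Making each term of Theorem 4(ii) at most $r/3$ gives the following complexity.

**Corollary 5.** *Let $\|x_1-\bar x\|\le R$, and let $r\in(0,R]$ satisfy $r\ge C\sigma\epsilon^{3/4}/\widehat\alpha$. Algorithm 1 attains error $r$ with probability at least $1-\delta$ using*

$$T=O\Big(\frac1{1-\rho}\log\frac{2R}{(1-\rho)r}\Big),\qquad N=O\Big(\frac{\sigma^2\log(1/\delta)}{\widehat\alpha^2r^2}+T^5\log\frac T\delta\Big).$$

The second term of $N$ is polylogarithmic in $1/r$ and does not depend on $d$ or $L$.

For comparison, Theorem 3 of Shan et al. bounds the squared error by $(1-\widehat\alpha\eta/3)^TR^2+(2+8\eta)\sigma_2^2/\widehat\alpha$, where $1/\eta\ge4\beta^2\gamma^2/\widehat\alpha+2L$. Its proof scales the loss so that $\widehat\alpha\ge1$. The table in Section 1 uses the most favorable such scaling.

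**Optimality.** Each term of our bound is necessary.

**Theorem 6.** *Let $\alpha,\sigma,R>0$, $\rho\in(0,1)$, $\epsilon\in[0,1/2)$ and $\delta\le1/16$. Consider any randomized algorithm that makes $T$ deployments and uses at most $N$ samples. In some dimension there is an instance satisfying Assumptions 1–4, with $\|x_1-\bar x\|\le R$, on which with probability greater than $\delta$ the error is at least*

$$c\sqrt{1-\rho}\,\rho^TR+c\min\Big\{R,\ \frac\sigma{\widehat\alpha}\Big(\epsilon^{3/4}+\sqrt{\frac{\log(1/\delta)}N}\Big)\Big\}.$$

*Under static corruption the same holds with $\min\{\epsilon,1-\rho\}$ in place of $\epsilon$. The instances have quadratic loss and kurtosis bounded by an absolute constant.*

For $\rho\ge1/2$ and $T$ as in Theorem 4, we have $\sqrt{1-\rho}\,\rho^T\ge e^{-3(1-\rho)T}$. Theorem 4(ii) is then minimax optimal among dimension-free bounds, up to $c$ and $C$, whenever it improves on the trivial error $R$. It remains optimal under static corruption if $\epsilon=O(1-\rho)$, and in particular for every fixed $\rho\in[1/2,1)$.

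**Comparison to the uncorrupted setting.** For $\epsilon=0$, Theorem 4(ii) gives squared error $O(\sigma^2\log(1/\delta)/(\widehat\alpha^2N))$ once $T$ is logarithmically large. This is the rate of clean stochastic gradient methods with no extra logarithm, which Shan et al. left as an open problem. It also answers the question of Farina and Perdomo [2026] in the contractive, dimension-free regime: beyond the burn-in, samples and deployments need not be traded.

**Dependency on the moment assumption.** If only the variance is bounded by $\sigma^2$, Theorem 4(i) holds with $\sqrt\epsilon$ in place of $\epsilon^{3/4}$ (see the end of Appendix D). On the other hand, the moment bound must hold at models other than the stable one.

**Proposition 7.** *Suppose Assumptions 1–3 hold, Assumption 4 holds only at $x=\bar x$, and a bound $R\ge\|x_1-\bar x\|$ is known. Put $G=1-\rho-(2-\rho)\epsilon$.*

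*(i) If $G>0$, an algorithm using $\lceil8G^{-2}\log(T/\delta)\rceil$ samples per round has error at most $(1-G/2)^TR+2\sigma/(\alpha G)$ with probability at least $1-\delta$.*

*(ii) If $G\le0$, every algorithm has error at least $R$ with probability at least $1/2$ on some instance with static corruption and no gradient noise at $\bar x$.*

The breakdown point under this weaker assumption is therefore exactly $(1-\rho)/(2-\rho)$.

**Efficiency.** Each round minimizes a Lipschitz convex function. Evaluating one envelope $\phi_{t,i}^k$ requires a strongly convex minimization involving one data point. As is usual for retraining methods, we count deployments and samples and treat these offline programs as solved exactly. We do not claim a running-time improvement over RPGD.

## 6 CONCLUSION

We determined the optimal dimension-free error of performative prediction under corruptions that may react to the learner. One algorithm attains it in deployments, samples, confidence and corruption level, with no smoothness constant.

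Two questions remain open. The burn-in $N\ge CT^5\Lambda$ can probably be reduced. For static corruption with $\epsilon\gg1-\rho$, our upper and lower bounds on the limiting distance differ by the factor $(\epsilon/(1-\rho))^{3/4}$.

## A Useful Lemmas

**Lemma 8.** *The points $\bar x$ and $J(a)$ exist and are unique, and $J(\bar x)=\bar x$. With $V(a)=J(a)-a$, all $a,a'\in\mathbb R^d$ satisfy*

$$\|a-a'\|^2\ge(1+2\theta)\|J(a)-J(a')\|^2+\|V(a)-V(a')\|^2,\tag{4}$$

$$-\langle V(a)-V(a'),a-a'\rangle\ge\|V(a)-V(a')\|^2.\tag{5}$$

*Proof.* Applying Assumption 3 to the $\beta$-Lipschitz functions $\langle\nabla\ell(\cdot;x),u\rangle$, for unit $u$, gives

$$\|\nabla f_y(x)-\nabla f_{y'}(x)\|\le\beta\gamma\|y-y'\|.$$

Let $w$ and $w'$ minimize $f_y+\frac\lambda2\|\cdot-a\|^2$ and $f_{y'}+\frac\lambda2\|\cdot-a\|^2$ over $\mathcal X$. Adding their optimality conditions gives $\mu\|w-w'\|\le\beta\gamma\|y-y'\|$. As in Perdomo et al. [2020], Banach's theorem now gives a unique $J(a)$, and for $\lambda=0$ a unique $\bar x$. By (1), $J(\bar x)=\bar x$.

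The gradient bound and Assumption 2 show that $F$ is $\widehat\alpha$-strongly monotone. Since $\mathcal N$ is monotone, (1) yields

$$-\langle V(a)-V(a'),J(a)-J(a')\rangle\ge\theta\|J(a)-J(a')\|^2.$$

Both claims follow by substituting $a-a'=(J(a)-J(a'))-(V(a)-V(a'))$. □

**Lemma 9** (Vector Bernstein inequality [Pinelis, 1994]). *Let $X_1,\dots,X_m$ be independent centered vectors in a Euclidean space, with $\|X_i\|\le M$ and $\mathbb E\|X_i\|^2\le v$. For $s>0$, with probability at least $1-2e^{-s}$,*

$$\Big\|\frac1m\sum_iX_i\Big\|\le\sqrt{\frac{2vs}m}+\frac{2Ms}{3m}.$$

## B Proof of Lemma 1

*Proof.* Write

$$r_t=\|x_t-\bar x\|,\quad V_t=V(x_t),\quad v_t=x_{t+1}-J(x_t),\quad m_t=\|y_t-J(x_t)\|.$$

We first bound the distance. By (4), $(1+2\theta)\|J(x_t)-\bar x\|^2\le r_t^2-\|V_t\|^2$. Young's inequality gives $r_{t+1}^2\le\frac{1+2\theta}{1+\theta}\|J(x_t)-\bar x\|^2+\frac{1+2\theta}\theta\|v_t\|^2$. Since $(1+\theta)(1+2\theta)\le2$,

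$$(1+\theta)r_{t+1}^2\le r_t^2-\|V_t\|^2+\tfrac2\theta\|v_t\|^2.\tag{6}$$

We next bound the error of the guess. Let $B=V_{t+1}-V_t$. As $x_{t+1}-x_t=V_t+v_t$, inequality (5) gives $\langle B,V_t\rangle\le-\|B\|^2-\langle B,v_t\rangle$. Hence

$$\|V_{t+1}\|^2=\|V_t\|^2+2\langle B,V_t\rangle+\|B\|^2\le\|V_t\|^2-\|B+v_t\|^2+\|v_t\|^2.$$

Because $J(x_{t+1})\in\mathcal X$,

$$m_{t+1}\le\|2x_{t+1}-x_t-J(x_{t+1})\|=\|v_t-B\|\le\|B+v_t\|+2\|v_t\|.$$

The last two displays imply

$$\|V_{t+1}\|^2+\tfrac12m_{t+1}^2\le\|V_t\|^2+5\|v_t\|^2.\tag{7}$$

Define $P_t=r_t^2+\frac1{2\theta}\big(\|V_t\|^2+\frac12m_t^2\big)$. By (6), (7) and $\|v_t\|^2\le\frac2{49}m_t^2+2s^2$,

$$(1+\theta)P_{t+1}\le r_t^2+\frac1{2\theta}\|V_t\|^2+\frac5\theta\|v_t\|^2\le P_t+\frac{10s^2}\theta.$$

Finally, $m_1=\|V_1\|\le r_1$ by (4), so $P_1\le r_1^2/\theta$. Unrolling the recursion proves the lemma. □

## C Proof of Lemma 2

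We start with a standard fact. Let $w'$ attain the minimum defining $\phi^k(w)$, and let $q\in\partial\phi^k(w)$. For all $a,b$,

$$\phi(a)+k\|b\|\ge\phi^k(a+b)\ge\phi(w')+k\|w-w'\|+\langle q,a+b-w\rangle.$$

Taking $b=w-w'$, and separately $a=w'$, shows that

$$q\in\partial\phi(w'),\qquad\|q\|\le k,\qquad q=k\frac{w-w'}{\|w-w'\|}\ \text{ if }w'\ne w.\tag{8}$$

*Proof of Lemma 2.* Fix $k\in[\tau,2\tau]$, $w=x+ru$ and $q\in\partial\phi^k(w)$. Define the deficit

$$\Delta=\mu r+\langle h,u\rangle-\|p\|-\langle q,u\rangle,$$

and suppose that $\Delta>0$. Then

$$\langle q-h-p,u\rangle\le\mu r-\Delta<\mu r.\tag{9}$$

Strong monotonicity of $\partial\phi$ and (9) rule out $w'=w$. So by (8), $w'=w-sv$ and $q=kv$ for some $s>0$ and some unit vector $v$.

Put $k_0=\|p\|-\langle h,u\rangle-\mu r$ and $a=k-k_0$. Then $\Delta=a-\frac k2\|v+u\|^2$, and therefore

$$0<\Delta\le a,\qquad\|v+u\|\le\sqrt{2a/\tau}.$$

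Strong monotonicity between $w'$ and $x$ gives

$$\langle q-h-p,\,ru-sv\rangle\ge\mu\|ru-sv\|^2\ge\mu r^2-2\mu rs.$$

Together with (9), this implies $k<\langle h+p,v\rangle+2\mu r$. Consequently

$$a<\langle h,v+u\rangle+3\mu r\le\|h\|\sqrt{2a/\tau}+3\mu r\le\frac a2+\frac{\|h\|^2}\tau+3\mu r.$$

Thus a positive deficit is at most $k-k_0$, and it can occur only if $0<k-k_0<A$, where $A=2\|h\|^2/\tau+6\mu r$. Neither $k_0$ nor $A$ depends on $k$. By bounded convergence, the left slope of $\bar\phi$ is the average of the left slopes of the $\phi^k$. Its deficit is therefore at most

$$\frac1\tau\int_0^Aa\,da=\frac{A^2}{2\tau}\le\frac{4\|h\|^4}{\tau^3}+\frac{36\mu^2r^2}\tau.\qquad\square$$

## D Proof of Lemma 3

Fix a round $t$ and condition on the past. Taking $n\ge2\Lambda$ ensures $\nu\le1$, $\sigma\le\tau$ and $\tau\nu\le\mathcal E$.

Call $(x,h)$ a *reference pair* if it is determined by the past, $x\in\mathcal X$, and

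$$h\in F(x)+\lambda(x-x_t)+\mathcal N(x).$$

We will use the pairs $(J(x_t),0)$ and $(\bar x,\lambda(\bar x-x_t))$.

Put $\omega=\beta\gamma\|y_t-x\|$. The laws of $\nabla\ell(z;x)$ under $\mathcal D(y_t)$ and $\mathcal D(x)$ are within $W_1$-distance $\omega$. Optimal couplings in $\mathbb R^d$ exist and can be chosen measurably [Villani, 2009, Chapter 5]. So, after enlarging the probability space, the draws $z_i^\circ$ before corruption satisfy

$$\nabla\ell(z_i^\circ;x)-F(x)=\xi_i+p_i,\qquad\mathbb E\xi_i=0,\quad\mathbb E\|\xi_i\|^4\le\sigma^4,\quad\mathbb E\|p_i\|\le\omega,$$

where the pairs $(\xi_i,p_i)$ are i.i.d. and independent of the marks. Every unmarked $i$ has $h+\xi_i+p_i\in\partial\phi_{t,i}(x)$.

Let $\xi_i^\tau=\xi_i\mathbf 1\{\|\xi_i\|\le\tau\}$ and $X_i=(\xi_i^\tau,\min\{\|p_i\|,5\tau\})\in\mathbb R^{d+1}$. Define

$$Z=(\zeta,\chi)=\frac1{n_t}\sum_i(X_i-\mathbb EX_i).$$

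The summands satisfy

$$\|X_i-\mathbb EX_i\|\le6\tau,\qquad\mathbb E\|X_i-\mathbb EX_i\|^2\le\sigma^2+5\tau\omega.\tag{10}$$

**Lemma 10.** *Let $(x,h)$ be a reference pair with $\|h\|\le\tau$. With probability at least $1-2e^{-\Lambda}$, for all unit $u$ and all $0<r\le\tau/\mu$,*

$$\partial_u\Phi_t(x+ru)\ge\mu r+\langle h+\zeta,u\rangle-\omega-\chi-161\tau\nu-\frac{36(\|h\|^2+\mu^2r^2)}\tau.$$

*Proof.* Let $b_i=1$ if $i$ is marked, and $b_i=\min\{\|\xi_i\|^4/\tau^4,1\}$ otherwise. We claim that

$$\mu r+\langle h+\xi_i^\tau,u\rangle-\partial_u\bar\phi_{t,i}(x+ru)\le\min\{\|p_i\|,5\tau\}+32\tau b_i+\frac{36(\|h\|^2+\mu^2r^2)}\tau.$$

The left side is always at most $5\tau$, which settles the cases $b_i=1$ and $\|p_i\|\ge5\tau$. Otherwise $i$ is unmarked and $\xi_i^\tau=\xi_i$. Then Lemma 2 applies with $h+\xi_i$ in place of $h$, and $\|h+\xi_i\|^4\le8\tau^2\|h\|^2+8\|\xi_i\|^4$ gives the claim.

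The $b_i$ are independent, lie in $[0,1]$, and have mean at most $\epsilon+\sigma^4/\tau^4\le2\nu$. By Lemma 9 their average is at most $5\nu$ with probability at least $1-2e^{-\Lambda}$. Also $\|\mathbb E\xi_i^\tau\|\le\sigma^4/\tau^3=\tau\nu$. Averaging the claim over $i$ finishes the proof. □

*Proof of Lemma 3.* Use the pair $(x,h)=(J(x_t),0)$, and let $S=\|\zeta\|+|\chi|+\omega+161\tau\nu$. By (10) and Lemma 9, with probability at least $1-2e^{-\Lambda}$,

$$\|Z\|\le C\big(\sigma\sqrt{\Lambda/n}+\sqrt{\tau\omega\nu}+\tau\nu\big).$$

On this event $S\le C(\omega+\mathcal E)$. It remains to show that $\mu\|w-x\|\le CS$. We use two facts: left slopes are nondecreasing along rays from $x$, and they are nonpositive at a minimizer.

*Case $S\le\tau/200$.* At $r=3S/\mu$, Lemma 10 bounds the slope in every direction from below by $2S-324S^2/\tau>0$. Hence $\mu\|w-x\|\le3S$.

*Case $S>\tau/200$.* Let $\Gamma=1/2-\epsilon_0$ and $M=4(\sigma+\omega)/\Gamma$. Call $i$ *bad* if it is marked or $\|\xi_i+p_i\|>M$. By Markov's inequality, each index is bad with probability at most $1/2-3\Gamma/4$. For $n\ge8\Lambda/\Gamma^2$, Hoeffding's inequality shows that the bad fraction is at most $(1-\Gamma)/2$ with probability at least $1-e^{-\Lambda}$.

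Let $i$ be an index that is not bad, and let $q\in\partial\phi_{t,i}^k(x+ru)$. By (8) and strong monotonicity, the corresponding point $w'$ satisfies $\|w'-x\|\le R_0$, where $R_0=(2\tau+M)/\mu$. For $r>R_0$, (8) then gives

$$\langle q,u\rangle\ge k\frac{r-R_0}{r+R_0}\ge k\Big(1-\frac{2R_0}r\Big).$$

A bad index contributes at least $-k$. Averaging over $i$ and $k$ gives $\partial_u\Phi_t(x+ru)\ge\frac{3\tau}2(\Gamma-2R_0/r)$, so $\|w-x\|\le2R_0/\Gamma$. Since $\sigma\le\tau<200S$ and $\omega\le S$, we have $\mu R_0\le CS$.

The three failure probabilities sum to at most $5e^{-\Lambda}$, and no constant depends on $\lambda$. □

**Bounded variance.** The fourth moment was used only to obtain $\mathbb Eb_i\le2\nu$ and $\|\mathbb E\xi_i^\tau\|\le\tau\nu$. If only $\mathbb E\|\xi_i\|^2\le\sigma^2$, both bounds hold for $\tau=\sigma\nu^{-1/2}$. Lemma 3, and with it Theorem 4(i), then holds with $\mathcal E=\sigma(\sqrt\epsilon+\sqrt{\Lambda/n})$.

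## E Proof of Theorem 4

*Proof.* Write $a_t=x_t-\bar x$, $r_t=\|a_t\|$, $l_t=\|x_t-x_{t-1}\|$ and $H=\lceil T/2\rceil$. Since $\bar x\in\mathcal X$, we have $\|\widehat x-\bar x\|\le r_{T+1}$.

**Part (i).** By Lemma 3 and the choice of $\lambda$, the hypothesis of Lemma 1 holds with $s=C_\star\mathcal E/\lambda$, except with probability $5Te^{-\Lambda}=\delta/4$. The lower bound on $T$ gives

$$\theta^{-1}(1+\theta)^{2-T/2}\le2\theta^{-1}e^{-0.4\theta T}\le e^{-\theta T/5}.$$

Lemma 1 therefore yields

$$r_t\le e^{-\theta T/10}r_1+C\mathcal E/\widehat\alpha\qquad\text{for }H-1\le t\le T+1.\tag{11}$$

As $\theta$ is a constant multiple of $1-\rho$, this proves (i).

**Localization for part (ii).** Let $\kappa=\Lambda/n$. If $\epsilon^{3/4}\ge\sqrt\kappa$ or $e^{-\theta T/10}r_1\ge\mathcal E/\widehat\alpha$, then (11) already implies (ii). Both conditions are deterministic, so we assume that neither holds. Then $\kappa\le\nu\le2\kappa^{2/3}$, and (11) gives

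$$r_t\le\bar R:=C_1\sigma\sqrt\kappa/\widehat\alpha\qquad\text{for }H-1\le t\le T+1,$$

where $C_1$ depends only on $\epsilon_0$.

We have $\mu/\widehat\alpha\le2/\theta\le T$ and $\tau\le\sigma\kappa^{-1/4}$. For a sufficiently large constant in $N\ge CT^5\Lambda$, it follows that $\kappa\le T^{-4}$ and

$$\tau\mu\bar R\le C_1\sigma^2T\kappa^{1/4}\le\sigma^2/15.\tag{12}$$

In particular $\mu\bar R\le\tau$.

Put $b=161\tau\nu+72\mu^2\bar R^2/\tau$. Its two parts satisfy

$$\tau\nu\le\sigma(\epsilon^{3/4}+\kappa^{2/3}),\qquad \mu^2\bar R^2/\tau\le C\sigma T^2\kappa^{7/6}\le C\sigma\kappa^{2/3}.$$

Moreover $\kappa^{2/3}\le T^{-2/3}\sqrt\kappa=2\sqrt{\Lambda T^{-1/3}/N}$ and $\Lambda\le CT^{1/3}\log(1/\delta)$. Hence

$$b\le C\sigma\big(\epsilon^{3/4}+\sqrt{\log(1/\delta)/N}\big).\tag{13}$$

**A second recursion.** In each round $H\le t\le T$, use the reference pair $(\bar x,-\lambda a_t)$, and denote its quantities by $\omega_t$ and $Z_t$. Lemma 10 fails in one of these rounds with probability at most $\delta/10$. Apply it at the minimizer $x_{t+1}$ and multiply by $r_{t+1}$. This gives

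$$\alpha r_{t+1}^2+\frac\lambda2\big(r_{t+1}^2-r_t^2+l_{t+1}^2\big)\le(\omega_t+b)r_{t+1}+\langle Z_t,(-a_{t+1},r_{t+1})\rangle,\tag{14}$$

where the left side equals $\mu r_{t+1}^2-\lambda\langle a_t,a_{t+1}\rangle$. The inequality is trivial if $r_{t+1}=0$.

Let $M_t=\langle Z_t,(-a_t,r_t)\rangle$. We have $\|y_t-\bar x\|^2\le\|2a_t-a_{t-1}\|^2=2r_t^2-r_{t-1}^2+2l_t^2$. The terms on the right of (14) therefore satisfy

$$\begin{aligned}\omega_tr_{t+1}&\le\tfrac{\beta\gamma}2\big(r_{t+1}^2+2r_t^2-r_{t-1}^2+2l_t^2\big),\\ br_{t+1}&\le\tfrac{\widehat\alpha}2r_{t+1}^2+\tfrac{b^2}{2\widehat\alpha},\\ \langle Z_t,(-a_{t+1},r_{t+1})\rangle&\le M_t+\sqrt2\|Z_t\|l_{t+1}\le M_t+\tfrac\lambda4l_{t+1}^2+\tfrac2\lambda\|Z_t\|^2.\end{aligned}$$

Set $\pi=\beta\gamma/\lambda\le1/8$ and $U_t=(1+\pi)r_t^2-\pi r_{t-1}^2+2\pi l_t^2$. Since $r_{t-1}^2\le2r_t^2+2l_t^2$,

$$\tfrac12r_t^2\le U_t\le\tfrac98r_t^2+\tfrac14l_t^2.\tag{15}$$

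Multiplying (14) by $2/\lambda$ and using $\alpha/\lambda=\pi+\theta$, we obtain

$$U_{t+1}+\theta r_{t+1}^2+\tfrac14l_{t+1}^2\le U_t+\frac{b^2}{\lambda\widehat\alpha}+\frac2\lambda M_t+\frac4{\lambda^2}\|Z_t\|^2.$$

By (15), this implies $(1+\theta/2)U_{t+1}\le(1+\theta/4)U_t+W_t$, where

$$W_t=\frac{b^2}{\lambda\widehat\alpha}+\Big(\frac2\lambda M_t-\frac\theta8r_t^2\Big)+\frac4{\lambda^2}\|Z_t\|^2.$$

Now $(1+\theta/4)/(1+\theta/2)\le1-\theta/5\le g^2$ and $U_H\le3\bar R^2$. With the weights $w_t=g^{2(T-t)}$, unrolling gives

$$\tfrac12r_{T+1}^2\le3e^{-\theta T/10}\bar R^2+\frac1{1+\theta/2}\sum_{t=H}^Tw_tW_t.\tag{16}$$

We bound the contributions to (16) in terms of $\Upsilon=\sigma^2\log(1/\delta)/(\widehat\alpha^2N)$. The batch sizes satisfy

$$w_t/n_t\le20g^{T-t}/(N\theta).\tag{17}$$

**Deterministic terms.** We have $\bar R^2\le CT^2\Upsilon$, and

$$T^2e^{-\theta T/10}=\big(\theta^{-2}e^{-\theta T/20}\big)\big((\theta T)^2e^{-\theta T/20}\big)\le C.$$

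So the first term of (16) is at most $C\Upsilon$. Since $\sum_tw_t\le10/\theta$, the terms in $b^2$ contribute at most $10b^2/\widehat\alpha^2$.

**Linear noise.** Let $I_t=\mathbf 1\{r_t\le\bar R,\ r_{t-1}\le\bar R\}$. It is determined by the past, and it equals one for all $H\le t\le T$ on the event (11). If $I_t=1$, then $\omega_t\le3\mu\bar R$, so by (12) the variance in (10) is at most $2\sigma^2$.

Given the past, $2I_tw_tM_t/\lambda$ is a sum of $n_t$ independent centered terms. By (10) and (17), each has absolute value at most $340\tau\bar R/(N\widehat\alpha)$. Their variances sum to at most $320\sigma^2\theta I_tw_tr_t^2/(N\widehat\alpha^2)$.

Take $\eta=N\widehat\alpha^2/(2560\sigma^2)$. By (12), $\eta$ times each term lies in $[-1,1]$, where $e^v\le1+v+v^2$. Successive conditioning gives

$$\mathbb E\exp\Big(\eta\sum_{t=H}^TI_tw_t\Big(\frac2\lambda M_t-\frac\theta8r_t^2\Big)\Big)\le1.$$

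By Markov's inequality, the sum is at most $\log(4/\delta)/\eta\le C\Upsilon$, except with probability $\delta/4$.

**Quadratic noise.** For $s\le\Lambda$ we have $\tau\sqrt{s/n_t}\le\tau\sqrt\nu\le\sigma$. So Lemma 9 gives $I_t\|Z_t\|\le6\sigma\sqrt{s/n_t}$ with probability at least $1-2e^{-s}$. Define

$$Y_t=\min\Big\{\frac{I_tn_t\|Z_t\|^2}{36\sigma^2},\ \Lambda\Big\}.$$

Then $\Pr(Y_t>s)\le2e^{-s}$ for all $s>0$, and hence $\mathbb Ee^{Y_t/2}\le3$. Except with probability $\delta/10$, no $Y_t$ is truncated. In that case (17) gives

$$\frac4{\lambda^2}\sum_tI_tw_t\|Z_t\|^2\le\frac{C\sigma^2}{\widehat\alpha^2N}\sum_t(1-g)g^{T-t}Y_t.$$

The weights $(1-g)g^{T-t}$ sum to at most one. By Jensen's and Markov's inequalities, the last sum is at most $2\log(12/\delta)$, except with probability $\delta/4$.

All failure probabilities together are less than $\delta$. Outside these events, (16) gives $r_{T+1}^2\le C(\Upsilon+b^2/\widehat\alpha^2)$. Together with (13), this proves (ii). □

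## F Proof of Theorem 6

*Proof.* Take $\ell(z;x)=\frac\alpha2\|x-z\|^2$ and $x_1=0$, so that $\beta=\alpha$ and $\gamma=\rho$. A point $x\in\mathcal X$ that equals the mean of $\mathcal D(x)$ is stable. It suffices to prove each of the three lower bounds separately and choose the largest. We write $[z]$ for the point mass at $z$ and put $s=\sigma/(7\alpha)$. The first two constructions use the static corruption $\mathcal Q=[0]$.

**Deployments.** Split the coordinates into $T+1$ blocks of size $B$. Let $u_j$ be a uniformly random coordinate vector in block $j$, chosen independently. Let $\mathcal X$ be the ball of radius $R$, and set

$$a=R\sqrt{1-\rho^2},\qquad\iota=\frac{\rho^Ta}{2(T+1)},\qquad\Psi(x)=au_1+\rho\sum_{j=1}^T(\langle u_j,x\rangle-\iota)_+u_{j+1}.$$

Let $\mathcal D(x)=[\Psi(x)]$. The map $\Psi$ is $\rho$-Lipschitz. Its fixed point is $\sum_jc_ju_j$, with $c_1=a$ and $c_{j+1}=\rho(c_j-\iota)_+$. This point lies in $\mathcal X$, and $c_{T+1}\ge\rho^Ta-T\iota$.

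Consider a simulated run in which round $t$ keeps only the terms $j<t$ of the sum. Let $y_{T+1}$ be the output projected onto $\mathcal X$, which does not increase its error. In this run $y_t$ is independent of $u_t,\dots,u_{T+1}$. A point of $\mathcal X$ has at most $R^2/\iota^2$ coordinates above $\iota$. So, for large $B$,

$$\Pr\big(\langle u_j,y_t\rangle>\iota\text{ for some }t\le j\le T+1\big)\le\frac{(T+1)^2R^2}{\iota^2B}\le\frac12.$$

Outside this event the simulated and real runs coincide, and the error is at least $c_{T+1}-\iota\ge\rho^Ta/2$. By averaging, some fixed choice of the $u_j$ forces this error with probability at least $1/2$.

**Samples.** Let $\mathcal X=[-R,R]$. Let $\mathcal D_\pm(x)$ be Gaussian with mean $\rho x\pm b$ and variance $s^2$, where

$$b=\min\big\{(1-\rho)R,\ s\sqrt{\log(1/\delta)/(8N)}\big\}.$$

The stable points are $\pm b/(1-\rho)$. By the chain rule and data processing, the Kullback–Leibler divergence between the two transcripts is at most $2Nb^2/s^2\le\frac14\log(1/\delta)$.

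Every test errs under one of two hypotheses with probability at least $\frac14e^{-\mathrm{KL}}$ [Tsybakov, 2009, Theorem 2.2]. Here this is at least $\delta^{1/4}/4>\delta$. So on one instance the error is at least $b/(1-\rho)$ with probability greater than $\delta$.

**Corruptions.** Let $\epsilon>0$. Take $p=\epsilon$ in the general case and $p=\min\{\epsilon,1-\rho\}$ in the static case. Set

$$a=\min\{sp^{-1/4},(1-\rho)R/p\},\qquad r=\frac{pa}{1-\rho},\qquad\mathcal X=[-r,r].$$

Let $\mathcal U(m)$ be uniform on $\{m-s,m+s\}$, and define

$$\mathcal D_\pm(x)=\begin{cases}(1-p)\,\mathcal U(\rho x)+p\,[\rho x\pm a]&\text{in the general case},\\(1-p)\,\mathcal U\big(\tfrac{\rho x}{1-p}\big)+p\,[\pm a]&\text{in the static case}.\end{cases}$$

These maps are $\rho$-Lipschitz in $W_1$ and have mean $\rho x\pm pa$. Their stable points are $\pm r$.

The extra atom is within $3a$ of the center of $\mathcal U$. In the static case this uses $r\le a$. Hence the fourth central moment is at most $16(s^4+81pa^4)\le(7s)^4$, which gives Assumption 4. The variance is at least $s^2/2$, so the kurtosis is bounded by an absolute constant.

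Let the corrupting distribution put mass $(1-\epsilon)p/\epsilon\le1$ on the extra atom of the other instance, and its remaining mass at $0$. In the static case this distribution does not depend on $x$. The observed laws of the two instances then agree at every $x$. So on one of them the error is at least $r=\min\{R,sp^{3/4}/(1-\rho)\}$ with probability at least $1/2$. □

## G Proof of Proposition 7

*Proof.* (i) Set $R_1=R$ and $R_{t+1}=(1-G/2)R_t+\sigma/\alpha$. In round $t$, deploy $x_t$. Let $w_i$ minimize $\ell(z_{t,i};\cdot)$ over $\{w\in\mathcal X:\|w-x_t\|\le R_t\}$, and let $x_{t+1}$ be the average of the $w_i$.

Suppose that $\|x_t-\bar x\|\le R_t$. Then $\|w_i-\bar x\|\le2R_t$ for every $i$. The optimality conditions of $w_i$ and $\bar x$, with strong convexity, also give

$$\alpha\|w_i-\bar x\|\le\|\nabla\ell(z_{t,i};\bar x)-F(\bar x)\|.$$

The right side is $\beta$-Lipschitz in the data point. So its mean under $\mathcal D(x_t)$ is at most $\sigma+\beta\gamma R_t$. The distances $\|w_i-\bar x\|$ are therefore dominated by independent variables in $[0,2R_t]$ with mean at most

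$$2\epsilon R_t+(1-\epsilon)(\rho R_t+\sigma/\alpha)\le(1-G)R_t+\sigma/\alpha.$$

By Hoeffding's inequality, $\|x_{t+1}-\bar x\|\le R_{t+1}$ except with probability $e^{-n_tG^2/8}\le\delta/T$. Induction and $R_{T+1}\le(1-G/2)^TR+2\sigma/(\alpha G)$ prove the claim.

(ii) Use the quadratic loss on $\mathcal X=[-R,R]$, with $x_1=0$ and

$$\mathcal D_\pm(x)=\rho[x]+(1-\rho)[\pm R].$$

These maps are $\rho$-Lipschitz. Their stable points are $\pm R$, where the distributions are point masses.

The condition $G\le0$ is equivalent to $(1-\epsilon)(1-\rho)\le\epsilon$. So $\mathcal Q_\pm$ can put mass $(1-\epsilon)(1-\rho)/\epsilon$ at $\mp R$ and the rest at $0$. The observed laws then agree at every $x$, and any output is at distance at least $R$ from one of the two stable points. □
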